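# The Batch Complexity of ε-Good Action Identification in Fixed-Budget Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget action identification in max–min trees of any depth, when the $T$ noisy leaf samples must be requested in $r$ batches. The goal is a root action whose value is within $\varepsilon$ of the best. For the complete $b$-ary tree of depth $d$, with $n=b^d$ leaves, we show that the optimal worst-case error probability decays as $\exp(-T\varepsilon^2/H_r)$, where
$$H_r=n^{1/2+\Theta(\theta_r)},\qquad \theta_r=2^{-\sqrt{2r\log_2\varphi}},$$
up to factors polynomial in $b$ and $d$. Here $\varphi$ is the golden ratio. For fixed $b$, it follows that $(0.72\ldots+o(1))(\log_2\log n)^2$ batches are necessary and sufficient to come within a polylogarithmic factor of fully sequential search. Shallow trees need far more. With $K$ actions and $L$ replies to each, we prove $H_r=K+LK^{1/\lceil r/2\rceil}$ up to factors polynomial in $r$. Our algorithm does not take $\varepsilon$ as input. The lower bounds hold at every budget, even for learners that know $\varepsilon$.

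## 1 Introduction

Monte Carlo Tree Search (MCTS) chooses a move by spending a limited number of noisy simulations on a game tree [2, 3]. Each simulation is normally directed by all the earlier ones. On parallel hardware this is impossible, because many simulations must be launched before any of them returns [4]. How much of the power of tree search survives when the learner can adapt only a few times?

The usual statistical model is a known max–min tree whose leaves return noisy payoffs. Most work on it concerns fixed confidence [5, 6, 7, 8]. Li, Nguyen and Jun [1] recently treated fixed budgets, for depth-2 trees with $K$ actions and $L$ replies. Their elimination algorithm runs for up to $KL-1$ phases. When all gaps are of order $\varepsilon$, its guaranteed error exponent is of order $\varepsilon^2/(KL\log KL)$, while their lower bound involves only about $K+L$ critical leaves. They leave this gap, and deeper trees, as open problems.

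We show that the whole range between these two quantities is governed by the number of phases, and we determine the corresponding trade-off for deep trees.

For ordinary bandits there is no such trade-off, since one batch of uniform sampling already has the best worst-case exponent up to a constant. In a tree with $n$ leaves, uniform sampling guarantees an exponent of order $\varepsilon^2/n$, yet the best move has a proof with only about $\sqrt n$ leaves [9]. The learner would like to locate that proof and spend its budget there. But a first look at all leaves misjudges a given leaf with probability $e^{-O(T\varepsilon^2/n)}$, which is far above the target error. The learner must therefore tolerate many misjudged leaves. Each one, when discovered, can redirect the proof into a part of the tree that has barely been sampled.

As in [1, 12], we ask for an $\varepsilon$-good action and require the algorithm to be *$\varepsilon$-agnostic*, meaning that one run serves all tolerances. Our contributions are:

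1. An $\varepsilon$-agnostic reduction from batched identification, on any tree, to a deterministic game.
2. A strategy for complete trees with complexity $n^{1/2+O(\theta_r)}$, and one for depth-2 trees with complexity $K+LK^{1/\lceil r/2\rceil}$.
3. Matching lower bounds for both families.

For deep trees, the two sides agree in the leading constant of the number of batches. They also show that depth helps. A binary tree with $n$ leaves needs $\Theta((\log\log n)^2)$ batches to get within a polylogarithmic factor of the sequential exponent. A square depth-2 tree of the same size needs $\Theta(\log n/\log\log n)$.

These are worst-case statements for each $\varepsilon$. On instances with many large gaps, the instance-dependent bound of [1] can be better. Our upper bounds apply once $T$ is of order $r^3n\log n/\varepsilon^2$, so they concern the decay of the error rather than the budget needed for constant confidence. Appendix A discusses related work.

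## 2 Preliminaries

**Model and indexing.** A game tree has a set $\mathcal L$ of $n$ leaves. Its levels alternate between Max and Min, starting with Max at the root. The children of the root are the *actions*. Leaf $\ell$ returns independent 1-sub-Gaussian samples with unknown mean $\mu_\ell$. We consider two families.

- The *$(b,d)$-tree* is complete and $b$-ary of depth $d$, with $b,d\ge2$ and $n=b^d$.
- The *$(K,L)$-tree* has $K\ge2$ actions, each with $L$ leaves as children.

The *height* of a node is its distance to the leaves. For weights $w$ on leaves, write $w(S)=\sum_{\ell\in S}w(\ell)$.

**Max–min values.** For $y\in\mathbb R^{\mathcal L}$, let $V_v(y)$ be the max–min value of node $v$. It is nondecreasing in $y$ and 1-Lipschitz in the supremum norm. A set $S$ of leaves *determines $v$ at $y$* if $V_v(y')=V_v(y)$ whenever $y'$ agrees with $y$ on $S$.

**Batched fixed-budget interaction.** In each batch $t=1,\dots,r$, the learner chooses how many times to sample each leaf, using only earlier batches and its own randomness. It then sees all these samples. Batch sizes may be chosen adaptively, but their sum must never exceed $T$. Finally the learner recommends an action $\hat a$.

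**$\varepsilon$-good action identification.** The set of $\varepsilon$-good actions is $\mathcal G_\varepsilon=\{a:V_a(\mu)\ge V_{\rm root}(\mu)-\varepsilon\}$.

**Definition 1 (batch complexity).** Let $\mathrm{err}_r(T,\varepsilon)$ be the infimum over $r$-batch algorithms, which may know $\varepsilon$, of the supremum over instances of $\mathbb P(\hat a\notin\mathcal G_\varepsilon)$. Set
$$H_r=\sup_{\varepsilon>0}\ \limsup_{T\to\infty}\frac{T\varepsilon^2}{\ln(1/\mathrm{err}_r(T,\varepsilon))}.$$

Throughout,
$$\varphi=\frac{1+\sqrt5}2,\qquad \kappa=\frac1{2\log_2\varphi}=0.7202\ldots,\qquad \theta_r=2^{-\sqrt{r/\kappa}},\qquad \beta=\sqrt b .$$

## 3 Freeze and Certify for MCTS

### 3.1 From noisy samples to a certification game

Deleting a leaf can distort the values of its ancestors, a danger emphasized in [1]. We keep every leaf and instead *freeze* its estimate. In each batch, only the estimates that moved most are revised. The learner then faces the following deterministic problem.

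**Definition 2 (certification game).** Start with $w_0=y_0=0$. In round $t=1,\dots,r$:

1. The player chooses leaf weights $w_t\ge w_{t-1}$.
2. The opponent reveals a set $F_t$ with $w_{t-1}(F_t)<1$, and a vector $y_t$ equal to $y_{t-1}$ outside $F_t$.

We say that the leaves of $F_t$ are *revised*. A strategy has *cost* $\Gamma$ if, against every opponent, $w_r(\mathcal L)\le\Gamma$ and the set $\{w_r\ge1\}$ determines the root at $y_r$.

The opponent pays with the *previous* round's weights. This delay is the effect of batching.

> **Algorithm 1: Freeze and Certify**
>
> *Input:* budget $T$ and an $r$-round strategy of cost $\Gamma$. Set $X_0=0$.
>
> For $t=1,\dots,r$:
> 1. Obtain $w_t$ from the strategy.
> 2. Sample each leaf $\big\lceil\frac T{4r}\big(\frac{w_t(\ell)}\Gamma+\frac1n\big)\big\rceil$ times. Let $X_t(\ell)$ be the mean of these new samples.
> 3. Sort the leaves by decreasing $|X_t-X_{t-1}|$. Let $F_t$ be the longest prefix with $w_{t-1}(F_t)<1$.
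> 4. Set $y_t=X_t$ on $F_t$ and $y_t=y_{t-1}$ elsewhere.
>
> *Output:* a best action for $y_r$ after the leaves with $w_r<1$ are set to $-\infty$.

**Lemma 3.** On any tree, if $T\ge2rn$, then Algorithm 1 uses at most $T$ samples. For every $\varepsilon$ with
$$T\varepsilon^2\ge128\,r^3n\ln(2n),\tag{1}$$
it satisfies $\mathbb P(\hat a\notin\mathcal G_\varepsilon)\le3r\exp\big(-T\varepsilon^2/(256r^3\Gamma)\big)$.

### 3.2 Tree-aware strategies: waves and stages

Consider the $(b,d)$-tree. Any set that determines a node of height $k$ contains one that does so with at most $2\beta^{k+1}$ leaves, all below that node (Lemma 8). We call such a small set a *certificate*.

A node is *$\rho$-solved after round $t$* if $\{w_t\ge\rho\}$ determines it at $y_t$. Before round $t$, for each node $v$, the player takes the largest $\rho$ for which $v$ is $\rho$-solved and fixes a certificate $S_t(v)\subseteq\{w_{t-1}\ge\rho\}$.

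- To *raise $v$ to $\rho'$* in round $t$ is to ensure $w_t\ge\rho'$ on $S_t(v)$. This adds weight at most $2\beta^{k+1}\rho'$.
- Node $v$ is *hit* in round $t$ if $F_t$ meets $S_t(v)$.

**Three rounds.** First give every leaf weight $n^{-1/4}$. Next raise all nodes of height $\lfloor d/2\rfloor$ to $1$. Fewer than $n^{1/4}$ of them are hit. Finally give weight $1$ to every leaf below a hit node. This determines the root at cost at most $4b\,n^{3/4}$.

**Waves.** To do better, we repair hit nodes gradually. Fix an integer $s\ge8$ and put
$$D=d+s,\qquad G=\beta^D=\sqrt n\,\beta^s,\qquad \rho_k=G\beta^k/n .$$
Raising all nodes of height $k$ to $\rho_k$ adds weight at most $2\beta G$. A *wave* makes nearly all nodes of one height $h\ge1$ become $\rho_h$-solved.

> **Algorithm 2: Wave$(h)$**
>
> Set $\tau=\rho_h$, $h_0=h_1=h$, and $h_{i+1}=\max\{0,\ h_i+h_{i-1}+4-D\}$. Let $U_0=U_1$ be the set of all nodes of height $h$. The *open forest* at step $i$ consists of $U_i$ and its descendants.
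>
> For $i=0,1,2,\dots$, using one round each:
> 1. Raise every node of height $k\le h_i$ in the open forest to $\tau\beta^{k-h_i}$.
> 2. If $i\ge1$, call a node of the open forest *eligible* if it is a leaf, or if it has height at most $h_i$ and was not hit in the previous round. Let $P_i$ be the set of topmost eligible nodes, and raise them to $\tau$. After the opponent moves, let $U_{i+1}$ be the non-leaf nodes of $P_i$ that were hit.
> 3. Stop if $h_i=0$.

**Stages.** Round 1 raises all leaves to $\rho_0$. Let
$$k_j=\min\{d,\ D-\lceil D/2^j\rceil\},\qquad j\ge0 .$$
Stage $j\ge1$ runs Wave$(h)$ simultaneously for all $k_{j-1}<h\le k_j$, and ends when all these waves stop. The strategy finishes with Wave$(d)$.

### 3.3 Performance guarantee

**Theorem 4 ($\varepsilon$-agnostic error bound).** For the $(b,d)$-tree, every $r\ge1$ and every $T\ge2rn$, there is one $r$-batch algorithm such that, for all $\varepsilon$ satisfying (1),
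$$\mathbb P(\hat a\notin\mathcal G_\varepsilon)\le3r\exp\left(-\frac{T\varepsilon^2}{2304\,b^5d^2r^5\;n^{1/2+32\theta_r}}\right).$$

**Special case: depth-2 trees.** When $d=2$ the factors in $b$ dominate, and we use a different strategy for the same game. Write
$$W_r=K+LK^{1/\lceil r/2\rceil}.$$

**Theorem 5.** For the $(K,L)$-tree, every $r\ge1$ and every $T\ge2rn$, there is one $r$-batch algorithm such that, for all $\varepsilon$ satisfying (1),
$$\mathbb P(\hat a\notin\mathcal G_\varepsilon)\le3r\exp\left(-\frac{T\varepsilon^2}{768\,r^5W_r}\right).$$

For $K=L$, three batches give complexity $O(K^{3/2})$. The worst case of the guarantee in [1] is of order $K^2\log K$.

### 3.4 Proof roadmap

Two recurrences explain Theorem 4.

**Within a wave, progress is Fibonacci.** The size of the current open forest decides how small the nodes of $P_i$ can be. The size of the *previous* open forest decides how much weight these nodes already carry, and hence how many can be hit. After normalization, the next size is the product of the last two. So $D-h_i$ grows like $\varphi^i$.

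**Across stages, the distance $D-k_j$ halves.** Line 2 of the wave also pays for the children of recently hit nodes. Earlier stages ensure that few nodes are hit, and this keeps the cost affordable as long as $2h-k_{j-1}\le D$.

Stage $j$ therefore lasts about $j/\log_2\varphi$ rounds, and $m$ stages last about $\kappa m^2$ rounds. They reach the root when $s\approx2^{-m}d$. The proofs are in Appendices B and C.

## 4 Lower bound for batched action identification

**Theorem 6.** Fix $T$, $r$, $\varepsilon>0$ and any $r$-batch algorithm, which may know $\varepsilon$.

(a) On the $(b,d)$-tree, there is an instance with unit-variance Gaussian leaves such that
$$\mathbb P(\hat a\notin\mathcal G_\varepsilon)\ge\frac14\exp\left(-\frac{36\,b^4d^2\;T\varepsilon^2}{n^{1/2+\theta_r/8}}\right).$$

(b) On the $(K,L)$-tree, there is such an instance with
$$\mathbb P(\hat a\notin\mathcal G_\varepsilon)\ge\frac14\exp\left(-\frac{288\,r\,T\varepsilon^2}{W_r}\right).$$

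Taking $r=T$ in (a) covers fully sequential algorithms, so $\sqrt n$ is the sequential benchmark up to factors polynomial in $b$ and $d$.

**Corollary 7 (the trade-off).** There is a universal constant $C$ such that, for the $(b,d)$-tree and all $r\ge1$,
$$(bd)^{-C}\,n^{1/2+\theta_r/8}\le H_r\le(bd)^{C}\,n^{1/2+32\theta_r}.$$
If $(bd)^{2C}\le g\le\sqrt n$ and $\lambda=\log_2(\log n/\log g)$, then the least $r$ with $H_r\le g\sqrt n$ equals
$$\frac{\lambda^2}{2\log_2\varphi}+O(\lambda).$$

For fixed $b$ and $g=(bd)^{2C}$, this is $(\kappa+o(1))(\log_2\log n)^2$.

**Connection to depth 2.** Theorems 5 and 6(b) give $H_r=\Theta(W_r)$ for each fixed $r$. Thus going from $2m-1$ to $2m$ batches gains nothing in order of magnitude. For $K=L$, reaching $\sqrt n\,\mathrm{polylog}\,n$ takes $\Theta(\log n/\log\log n)$ batches.

**Proof strategy.** We let the apparent leaf means drift at random between batches, ending in two instances with different answers. A sample helps only if its leaf changes later. The learner allocates batch $t$ after seeing batch $t-1$, and the first change that matters occurs at time $t+1$. So it suffices that every change be hard to predict *two steps ahead*. Each random choice of the drift then conceals two consecutive steps, which produces the Fibonacci recurrence again. Appendix D gives the construction.

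## 5 Conclusions

We determined how the worst-case error exponent of fixed-budget tree search depends on the number of batches. The result holds for complete trees up to factors polynomial in the branching and depth, and for depth-2 trees up to factors polynomial in the number of batches. Knowing $\varepsilon$ does not change either trade-off.

Several questions remain. Our bounds are not sharp for large branching at moderate depth. The two reductions, Lemmas 3 and 13, apply to irregular trees, but we have not solved the resulting games. It would also be useful to have gap-dependent versions, and to understand batching when the budget is below $n/\varepsilon^2$.

# Appendix

## A Related Work

**Identification in game trees.** Fixed-confidence guarantees appear in [5, 6, 7], and in [8] for comparing the root value with a threshold. It was observed in [6, 7] that asymptotically optimal allocations can ignore many leaves. The closest work is [1], from which we take the fixed-budget model and the $\varepsilon$-agnostic objective. The table compares worst-case guarantees, omitting the polynomial factors in our theorems.

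| Method | Tree | Batches | Complexity |
|---|---|---|---|
| Uniform sampling | any | $1$ | $n$ |
| Li, Nguyen and Jun [1] | $(K,L)$ | up to $KL-1$ | $KL\log KL$ |
| Theorems 5 and 6(b) | $(K,L)$ | $r$ | $K+LK^{1/\lceil r/2\rceil}$ |
| Theorems 4 and 6(a) | $(b,d)$ | $r$ | $n^{1/2+\Theta(\theta_r)}$ |

**Fixed-budget best-arm identification.** Our depth-2 strategy shrinks a candidate set geometrically, as Sequential Halving does [11]. The $\varepsilon$-agnostic analysis of that algorithm is due to [12]. Komiyama, Tsuchiya and Honda [13] bound error exponents by letting empirical means vary between batches, and Lemma 13 builds on this idea. The tracking guarantee of [14] requires at least as many batches as arms. The conversion from fixed confidence to fixed budget in [15] does not restrict adaptivity.

**Limited adaptivity.** Round complexity has been studied for arm identification [16, 17], regret [18], noisy Boolean computation [19] and noiseless game trees [20]. We know of no earlier trade-off between batches and error exponents for noisy game trees.

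**Borrowed tools.** Our certificates are the critical trees of Knuth and Moore [9]. The reluctant inputs in Appendix D come from Saks and Wigderson [10]. Treating rare sampling errors as an opponent's limited supply of lies follows the tradition of Rényi–Ulam games [21].

## B Proof of Lemma 3

The moves $(F_t,y_t)$ produced by Algorithm 1 are always legal, so $w_t(\mathcal L)\le\Gamma$. The number of samples is therefore at most $r\big(\frac T{2r}+n\big)\le T$.

**One-batch concentration.** Put
$$\eta=\frac{\varepsilon}{4r},\qquad \gamma=\frac{T\varepsilon^2}{128r^3\Gamma},\qquad B_t=\{\ell:|X_t(\ell)-\mu_\ell|>\eta\}.$$
Given the earlier batches, the events $\{\ell\in B_t\}$ are independent. By the sub-Gaussian tail bound and (1), each has probability at most
$$2\exp\big(-\gamma w_t(\ell)-\gamma\Gamma/n\big)\le e^{-\gamma w_t(\ell)}/n .$$
Hence $\mathbb E\,e^{\gamma w_t(B_t)}\le(1+1/n)^n\le3$. By Markov's inequality and a union bound, with probability at least $1-3re^{-\gamma/2}$ we have $w_t(B_t)<\frac12$ for all $t$. Assume this event.

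**Frozen estimates stay accurate.** Since $w_0=0$, we have $F_1=\mathcal L$ and $y_1=X_1$. For $t\ge2$, the leaves with $|X_t-X_{t-1}|>2\eta$ form a prefix of the sorted order. They lie in $B_t\cup B_{t-1}$, whose $w_{t-1}$-weight is below $1$, so they all belong to $F_t$. By induction,
$$\|y_t-X_t\|_\infty\le2(t-1)\eta .$$
A leaf with $w_r\ge1$ is not in $B_r$. On such leaves, therefore, $|y_r-\mu|\le(2r-1)\eta\le\varepsilon/2$.

**The recommendation.** Let $\mu'$ equal $y_r$ on $\{w_r\ge1\}$ and $\mu$ elsewhere. This set determines the root. So $\hat a$ has value $V_{\rm root}(\mu')$ even when all other leaves are $-\infty$, and by monotonicity it is optimal for $\mu'$. Since $\|\mu'-\mu\|_\infty\le\varepsilon/2$, it is $\varepsilon$-good for $\mu$. ∎

## C Proofs of Theorems 4 and 5

### C.1 Warmup: proof of Theorem 5

Let $m=\lceil r/2\rceil$ and $a_j=K^{1-j/m}$. We maintain sets of actions $A_1\supseteq\dots\supseteq A_m$, where $A_1$ contains all actions. An action is *touched* in a round if one of its leaves is revised.

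- In round $2j-1$, give weight at least $1/a_j$ to every leaf of every action in $A_j$.
- In round $2j$, for $j<m$, give weight $1$ to one currently smallest leaf of each action in $A_j$. Call this leaf its *witness*.

After round $2j$, form $A_{j+1}$ from the actions of $A_j$ touched in that round, together with the $\lceil ra_j\rceil$ untouched ones of largest value. If there are fewer untouched actions, keep them all.

**Cost.** From round $2j$ on, fewer than $a_j$ actions of $A_j$ are touched per round. Thus $|A_{j+1}|\le3ra_j$. Each odd round adds weight at most $3rLK^{1/m}$, and each even round adds at most $K$. The total is at most $3r^2W_r$.

**Correctness.** The witness of a dropped action is not revised in round $2j$. It cannot be revised later, since it has weight $1$. If any action is dropped in round $2j$, then at least one of the $\lceil ra_j\rceil$ retained untouched actions is never touched again. Its final value is at least the value of every witness dropped in that round.

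Write $M_j=\max_{a\in A_j}V_a(y_r)$. We have shown that $M_{j+1}$ is at least each of these witnesses, and each witness bounds the value of its own action from above. Hence $M_{j+1}=M_j$. So every dropped action has a leaf of weight $1$ and value at most $M_m$. All leaves of the actions in $A_m$ have weight $1$, because $a_m=1$. Together these leaves determine the root. Lemma 3 completes the proof. ∎

### C.2 Certificates

We return to the $(b,d)$-tree.

**Lemma 8.**

(a) A set that determines a node $v$ of height $k$ at $y$ contains one with at most $2\beta^{k+1}$ leaves, all below $v$.

(b) If $v$ is raised to $\rho$ in round $t$, and is a leaf or is not hit, then it is $\rho$-solved after round $t$. It remains so while no leaf of $S_t(v)$ is revised in a later round.

(c) Fewer than $1/\rho$ nodes of a given height are both $\rho$-solved after round $t-1$ and hit in round $t$.

*Proof.* (a) Let $S$ determine $v$. Lower all leaves outside $S$ below $V_v(y)$. The value is unchanged, so Max has a strategy from $v$ whose reachable leaves all lie in $S$ and have $y\ge V_v(y)$. Symmetrically, Min has a strategy whose reachable leaves lie in $S$ and have $y\le V_v(y)$. The union of these two leaf sets determines $v$. Its size is at most $b^{\lceil k/2\rceil}+b^{\lfloor k/2\rfloor}\le2\beta^{k+1}$.

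(b) A set continues to determine $v$ while its entries are unchanged, and a leaf always determines itself.

(c) The certificates of these nodes are disjoint and lie in $\{w_{t-1}\ge\rho\}$. Each meets $F_t$, and $w_{t-1}(F_t)<1$. ∎

### C.3 Analysis of a generic wave

Fix Wave$(h)$ in stage $j$. The definition of $k_j$, together with $\lceil2x\rceil\le2\lceil x\rceil$, gives
$$D-h\ge\max\{8,\ D/2^j\},\qquad 2h-k_{j-1}\le D.\tag{2}$$

**Lemma 9.** The heights $h_i$ are nonincreasing, and the wave lasts at most $3+2\kappa(j+1)$ rounds. The open forest at step $i$ has at most $G\beta^{h_i}/\tau$ leaves.

*Proof.* Until the truncation at zero applies, $z_i=D-4-h_i$ satisfies $z_{i+1}=z_i+z_{i-1}$. By (2),
$$z_0=z_1\ge(D-h)/2\ge D/2^{j+1}.$$
So the $z_i$ are nondecreasing, and $z_i\ge\varphi^{i-1}D/2^{j+1}$. The height has reached zero once $i\ge1+2\kappa(j+1)$. Rounding up and counting step $0$ gives the length bound.

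For $i\le1$, the size bound equals $n$. Now let $i\ge1$, and consider a node of $U_{i+1}$ with height $k\le h_i$. It belonged to the open forest at step $i-1$, when it was raised to $\tau\beta^{k-h_{i-1}}$. It was not hit then, because it is an eligible non-leaf at step $i$. It was hit at step $i$.

By Lemma 8(b) and (c), there are fewer than $\beta^{h_{i-1}-k}/\tau$ such nodes. Each has $\beta^{2k}$ leaves. Since $\beta\ge\sqrt2$, the next open forest has at most
$$\frac1\tau\sum_{k\le h_i}\beta^{h_{i-1}+k}\le\frac{4\beta^{h_{i-1}+h_i}}\tau\le\frac{\beta^{h_{i-1}+h_i+4}}\tau\le\frac{G\beta^{h_{i+1}}}\tau$$
leaves. ∎

The next two lemmas assume that the whole schedule fits into $r$ rounds. Section C.4 verifies this using only Lemma 9.

**Lemma 10.** After the last round of Wave$(h)$, and after every later round, at most $r/\rho_h$ nodes of height $h$ fail to be $\rho_h$-solved. If $\rho_h\ge1$, none fail. The same holds for $h=0$ from round 1 on.

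*Proof.* The case $h=0$ is immediate. For $h\ge1$, call a node of height $h$ *spoiled* if, in any round $t\le r$, some leaf below it with $w_{t-1}\ge\tau$ is revised. Fewer than $1/\tau$ nodes are spoiled per round, and none are if $\tau\ge1$.

The subtrees rooted at $P_i$ partition the leaves of the open forest. At the last step, $P_i$ consists of leaves, so $U_{i+1}=\emptyset$. Therefore the subtrees rooted at $\bigcup_{i\ge1}(P_i\setminus U_{i+1})$ partition $\mathcal L$.

By Lemma 8(b), each of these nodes is $\tau$-solved after the round in which it was raised. It stays so if its ancestor of height $h$ is unspoiled. The values of these nodes determine the value of that ancestor. ∎

**Lemma 11.** Each round of the wave adds weight at most $8bdrG$.

*Proof.* By Lemma 9, line 1 adds at most
$$\frac{G\beta^{h_i}}{\tau\beta^{2k}}\cdot2\beta^{k+1}\cdot\tau\beta^{k-h_i}=2\beta G$$
for each of at most $d+1$ heights $k$. This already raises the nodes of $P_i$ of height $h_i$ to $\tau$.

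Consider $v\in P_i$ of height $k<h_i$. It is not in $U_i$: the nodes of $U_1$ have height $h_1$, and for $i\ge2$ the nodes of $U_i$ are ineligible. So its parent lies in the open forest, has height $k+1\le h_i$, and is ineligible. That parent was hit in the previous round.

Put $k'=\min\{k+1,k_{j-1}\}$. Lemma 10 applies to height $k'$ from the start of stage $j$. A node is $\rho_{k'}$-solved if all nodes of height $k'$ in its subtree are. Hence at most $r/\rho_{k'}$ nodes of height $k+1$ fail to be $\rho_{k'}$-solved. By Lemma 8(c), at most $(r+1)/\rho_{k'}$ nodes of that height are hit in any round of the stage.

Raising all their children to $\tau$ adds at most
$$\frac{r+1}{\rho_{k'}}\cdot b\cdot2\beta^{k+1}\tau=2b(r+1)\beta^{h+k+1-k'}\le2b(r+1)\beta^{2h-k_{j-1}}\le2b(r+1)G,$$
where the last inequality is (2). Summing over heights gives $2(d+1)\beta G+2bd(r+1)G\le8bdrG$. ∎

### C.4 Proof of Theorem 4

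Let $m=\lfloor\sqrt{r/\kappa}\rfloor-4$, so that $2^{-m}\le32\theta_r$. If $m<1$, then $32\theta_r\ge1$, and giving every leaf weight $1$ suffices by Lemma 3. Otherwise choose
$$s=\max\{8,\ \lceil d/(2^m-1)\rceil\}.$$
Then $D\le2^ms$, so $k_m=d$. Also $s\le8+2^{1-m}d$, so $G\le b^4n^{1/2+32\theta_r}$.

**Number of rounds.** By Lemma 9, the schedule uses at most
$$1+\sum_{j=1}^m\big(3+2\kappa(j+1)\big)=\kappa m^2+(3+3\kappa)m+1\le\kappa(m+4)^2\le r$$
rounds. The weights are left unchanged in any remaining rounds.

**Cost.** Since $\rho_d=\beta^s\ge1$, Lemma 10 shows that $\{w_r\ge1\}$ determines the root. Round 1 adds weight $G$. There are $d$ waves, each of at most $r$ rounds. By Lemma 11, the total weight is at most
$$G+8bd^2r^2G\le9b^5d^2r^2\,n^{1/2+32\theta_r}.$$
Apply Lemma 3. ∎

## D Proof of Theorem 6

### D.1 From unpredictable changes to error probability

Fix a *reference* action. For a Boolean vector $x$ on the leaves outside it, let $f(x)\in\{0,1\}$ be the largest value of any other action. Let $\nu_x$ be the unit-variance Gaussian instance with means $3\varepsilon x_\ell$ on those leaves, and $3\varepsilon/2$ on the reference leaves. If $f(x)=0$, only the reference action is $\varepsilon$-good. If $f(x)=1$, it is not $\varepsilon$-good. So an identification algorithm yields a test for $f(x)$ with no larger error.

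**Definition 12.** A *drift of length $r$* is a random sequence $y_0,\dots,y_{r+1}$ of Boolean vectors, adapted to a filtration $(\mathcal F_t)$, with $f(y_r)\ne f(y_{r+1})$. *Step $t$* is the passage from $y_{t-1}$ to $y_t$. The drift is *$p$-hidden* if
$$\mathbb P(\text{step }t\text{ changes }\ell\mid\mathcal F_{t-2})\le p\qquad\text{for all }\ell\text{ and }2\le t\le r+1 .$$

**Lemma 13.** Suppose there is a $p$-hidden drift of length at least $r$. Put $q=rp$, or $q=p$ if only its last step changes any leaf. Then every $r$-batch test with budget $T$ errs on some $\nu_x$ with probability at least $\frac14e^{-36qT\varepsilon^2}$.

*Proof.* Discard initial steps so that the length is $r$. Under a law $Q$, draw the drift independently of the test's randomness, and generate batch $t$ from $\nu_{y_t}$ with independent noise.

**Step 1: few samples are stale.** Call a sample from batch $t$ *stale* if its leaf is changed by one of the steps $t+1,\dots,r+1$. The allocation of batch $t$ depends on the drift only through $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, each leaf is changed by one of those steps with probability at most $q$. So the number $M$ of stale samples has $\mathbb E_QM\le qT$, and $Q(M\le2qT)\ge\frac12$.

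**Step 2: change of measure.** Fix $x$. For a sample of a non-reference leaf $\ell$ in batch $t$, put $\alpha=3\varepsilon(x_\ell-y_t(\ell))$, and let $\xi$ be its noise under $Q$. Summing over these samples, define
$$Z_x=\sum\alpha\xi,\qquad E_x=\tfrac12\sum\alpha^2 .$$
Conditionally on the drift, the likelihood ratio of $\nu_x$ to $Q$ is $\Lambda_x=e^{Z_x-E_x}$. The variable $e^{-Z_x-E_x}$ also has mean $1$. By Markov's inequality and a union bound over at most $2^n$ vectors, with $Q$-probability at least $\frac34$,
$$\Lambda_x\ge2^{-n-2}e^{-2E_x}\quad\text{for all }x .$$

The test's answer is wrong for one $x\in\{y_r,y_{r+1}\}$. For that $x$, only stale samples contribute to $E_x$, so $E_x\le\frac92\varepsilon^2M$. Therefore
$$\sum_x\mathbb P_{\nu_x}(\text{error})=\mathbb E_Q\sum_x\Lambda_x\mathbf 1\{\text{answer}\ne f(x)\}\ge\tfrac14\,2^{-n-2}e^{-18qT\varepsilon^2}.$$
Some $x$ thus has error at least $4^{-n-2}e^{-18qT\varepsilon^2}$.

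**Step 3: removing the prefactor.** Let $\delta$ be the test's largest error over the $\nu_x$. Run an odd number $k$ of independent copies in parallel and take the majority. This uses $r$ batches and budget $kT$, and errs with probability at most $(4\delta)^{k/2}$. By Step 2,
$$(4\delta)^{k/2}\ge4^{-n-2}e^{-18qkT\varepsilon^2}.$$
Take $k$-th roots and let $k\to\infty$. ∎

### D.2 Warmup: proof of Theorem 6(b)

Let $m=\lceil r/2\rceil$, and let $A_0$ contain the $K-1$ non-reference actions. In $y_1$, each of them has a zero at one uniformly random leaf and ones elsewhere. For $j=1,\dots,m$:

- Step $2j$ draws a uniform subset $A_j\subseteq A_{j-1}$ of size $\lceil(K-1)^{1-j/m}\rceil$, and turns the zeros of its actions into ones.
- Step $2j+1$ gives each action of $A_j$ a new, uniformly placed zero.

Then $f(y_{2m})=1$ and $f(y_{2m+1})=0$. Seen from two steps earlier, each change depends on both a fresh subset and a fresh zero position. So a given leaf changes with probability at most
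$$\frac{|A_j|}{|A_{j-1}|\,L}\le\frac4{LK^{1/m}} .$$

For a second drift, keep one fixed zero in each action of $A_0$, and remove a uniformly chosen one at the last step. This has $q=1/(K-1)\le2/K$. The better of the two drifts has $q\le8r/W_r$. Apply Lemma 13. ∎

### D.3 Flipping and shuffling a proof tree

With Boolean leaves, label a node $1$ if the player to move there wins, and $0$ otherwise. Leaves are assigned a player by parity. An internal node then has label $1$ exactly when some child has label $0$.

A labelling is *reluctant* if no node has two children labelled $0$. In that case the *proof tree* of $v$ is obtained by starting at $v$, taking all children of each $0$-node, and taking the unique $0$-child of each $1$-node. We use two random operations on a reluctant subtree.

- **Flip $v$.** Change one uniformly random leaf of its proof tree.
- **Shuffle $v$.** If $v$ is a leaf, do nothing. If it is a $0$-node, shuffle each child. If it is a $1$-node, choose a uniform child $c$. If $c$ is not the current $0$-child, flip both $c$ and that child. Then shuffle $c$.

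**Lemma 14.** Let $v$ have height $k\le d$ and a reluctant subtree.

(a) Its proof tree has at least $\beta^{j-1}$ nodes at distance $j\le k$ from $v$.

(b) Changing any one leaf of the proof tree changes the label of $v$ and preserves reluctance. A flip changes a given leaf with probability at most $\beta^{1-k}$.

(c) A shuffle preserves reluctance and the label of $v$. It changes a given leaf with probability at most $d\beta^{3-k}$.

(d) If we shuffle $v$ and then choose a uniform node at distance $j$ in the new proof tree, that node is uniform among all $b^j$ descendants at distance $j$.

*Proof.* (a) Labels alternate down the proof tree, so at least $\lfloor j/2\rfloor$ of the first $j$ levels branch $b$ ways.

(b) Move upward from the changed leaf. A $0$-node on the path acquires exactly one $0$-child, and a $1$-node loses its only $0$-child. Each therefore changes label and remains reluctant. The probability bound follows from (a).

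(c) By (b), each visited $1$-node ends with $c$ as its only $0$-child. This proves the first claim. A node at distance $j$ is visited with probability at most $b^{-\lfloor j/2\rfloor}\le\beta^{1-j}$. A node is flipped only if its parent is visited. Summing over the path to a given leaf, that leaf changes with probability at most
$$\sum_{j=1}^k\beta^{2-j}\,\beta^{1-(k-j)}\le d\beta^{3-k}.$$

(d) The path to the chosen node takes a uniform child at each $0$-node. At each $1$-node it takes the independent uniform child chosen by the shuffle. ∎

### D.4 Lengthening a drift

For a complete subtree, define drifts by taking $f$ to be the label of its top node. Call a drift *regular* if its last two vectors are reluctant. Every subtree has a regular drift of length $0$, namely a reluctant labelling followed by a flip. It is vacuously $p$-hidden.

**Lemma 15.** Let $D,u$ be positive integers with $2u\le D\le d+u$, and put $p=d\beta^{4-D}$. Suppose the subtree of height $D-2u$ has a regular $p$-hidden drift of length $a$. Then the subtree of height $D-u$ has one of length greater than $a+\log_\varphi\frac D{2u}$.

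*Proof.* Define
$$u_0=u,\qquad u_1=2u,\qquad u_i=u_{i-1}+u_{i-2}.$$
Let $I\ge1$ be the largest index with $u_I\le D$. Since $D<u_{I+1}\le2u\varphi^I$, we have $I>\log_\varphi\frac D{2u}$. We build a drift of length $a+I$ below a node $v_0$ of height $D-u$. The filtration records all random choices as they are made.

**Steps up to $a$.** Run independent copies of the given drift in all subtrees of height $D-2u$.

**Step $a+1$.** Draw a fresh reluctant labelling from $v_0$ down to height $D-2u$: label $v_0$ with $0$, and give every $1$-node above that height an independent uniform $0$-child. Each copy can produce either label at its top node, by performing or omitting its last step. Let it produce the prescribed label. The whole subtree of $v_0$ is now reluctant.

Every change so far is a change made by one of the copies, so these steps are $p$-hidden.

**Step $a+1+i$, for $1\le i\le I$.** Choose $v_i$ uniformly among the nodes of height $D-u_i$ in the current proof tree of $v_{i-1}$. Shuffle $v_i$ if $i<I$, and flip it if $i=I$.

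Shuffles preserve the labels of the $v_i$, so each $v_i$ stays in the proof tree of $v_0$. By Lemma 14(b), the last step changes the label of $v_0$, and the drift is regular.

It remains to show that the new steps are $p$-hidden. Fix a leaf $\ell$. Given everything up to and including the choice of $v_i$, step $a+1+i$ can change $\ell$ only if $\ell$ lies below $v_i$. In that case it does so with probability at most $d\beta^{3-D+u_i}$, by Lemma 14(b) and (c).

For $i=1$, condition on $\mathcal F_a$. The fresh labelling makes $v_1$ uniform among $b^u=\beta^{2u}$ nodes. So $\ell$ changes with probability at most
$$\beta^{-2u}\cdot d\beta^{3-D+2u}\le p .$$

For $i\ge2$, condition on $\mathcal F_{a+i-1}$, when $v_{i-1}$ has not yet been chosen. By Lemma 14(a), $\ell$ lies below $v_{i-1}$ with probability at most $\beta^{1-(u_{i-1}-u_{i-2})}$. Given this, by Lemma 14(d), it lies below $v_i$ with probability $\beta^{-2(u_i-u_{i-1})}$. So it changes with probability at most
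$$\beta^{1-u_{i-1}+u_{i-2}}\cdot\beta^{-2u_i+2u_{i-1}}\cdot d\beta^{3-D+u_i}=d\beta^{4-D+u_{i-1}+u_{i-2}-u_i}=p .\qquad∎$$

### D.5 Proof of Theorem 6(a)

Use the second action as the reference, and run a drift below the first, which has height $d-1$. Set all remaining leaves to zero. Put
$$m=\lceil\sqrt{r/\kappa}\rceil+1,\qquad s=\lfloor(d-1)/2^m\rfloor,\qquad D=d-1+s .$$
We claim that Lemma 13 applies with $q\le d^2\beta^{4-D}$.

If $s=0$, keep one reluctant labelling fixed and flip the first action at the last step. Then $q=\beta^{1-D}$.

If $s\ge1$, start from a drift of length $0$ at height $D-2^ms\ge0$. For $j=1,\dots,m$, apply Lemma 15 with $u=2^{m-j}s$. Since $D/(2u)\ge2^{j-1}$, the result is a $d\beta^{4-D}$-hidden drift at height $D-s=d-1$, of length at least
$$\sum_{j=1}^m\frac{j-1}{\log_2\varphi}=\kappa m(m-1)\ge\kappa(m-1)^2\ge r .$$
Moreover $r\le\kappa(m-1)^2\le2^m\le d$, so $q=rp\le d^2\beta^{4-D}$. This proves the claim.

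Finally, $D\ge d+2^{-m}d-3$ and $2^{-m}\ge\theta_r/4$. Hence
$$\frac1q\ge\frac{\beta^{\,d+2^{-m}d-7}}{d^2}\ge\frac{n^{1/2+\theta_r/8}}{b^4d^2},$$
and Lemma 13 gives the theorem. ∎

## E Proof of Corollary 7

The lower bound on $H_r$ is Theorem 6(a). For the upper bound, put $r_0=\lceil\kappa(\log_2d+5)^2\rceil$. When $r\le r_0$, the factor $r^5$ in Theorem 4 is at most a universal power of $bd$. When $r>r_0$, use $H_r\le H_{r_0}$ and $n^{32\theta_{r_0}}\le n^{1/d}=b$.

For the second statement, note that $g=n^{2^{-\lambda}}$ and $(bd)^C\le\sqrt g$. If $r\ge\kappa(\lambda+6)^2$, then $n^{32\theta_r}\le\sqrt g$, so $H_r\le g\sqrt n$. Conversely, $H_r\le g\sqrt n$ implies $n^{\theta_r/8}\le g^2$, and hence $\sqrt{r/\kappa}\ge\lambda-4$. Since $\lambda\ge1$, the least such $r$ is $\kappa\lambda^2+O(\lambda)$. ∎
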